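\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{asum}{A}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\col}{col}

\title{\LARGE \bf
Asymptotically Exact Data-Driven Feedback Linearization by Randomized Fixed-Rate Sampling for Systems with Exponentially Stable Periodic Orbits in the Zero-Dynamics
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Sampled-data feedback linearization of an unknown plant leaves a residual error when the zero-dynamics oscillates. We show that this error can be driven to zero without driving the sampling time to zero. The plant is a twice continuously differentiable single-input single-output normal form, of which only the relative degree and the sign of the input gain are known. Its zero-dynamics has an exponentially stable periodic orbit of unknown period and shape. The controller shapes the input between samples, takes one randomly timed output sample per update, and has growing memory. Fix a compact part of the region of attraction of the model-based law, a sufficiently large design parameter and a sufficiently small sampling time. Then, without measurement noise, the controllable states and the linearization error tend to zero almost surely, also between samples. The expected time during which they exceed $\varepsilon$ is polynomial in $1/\varepsilon$. The result extends to small bounded noise, with a small residual error, and to other exponentially stable sets that satisfy a predictability inequality. We also prove that, in general, neither a zero-order hold nor a periodic sampling pattern suffices, that the bound cannot be better than polynomial, and that the predictability assumption cannot be dropped.
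\end{abstract}

\section{INTRODUCTION}
Feedback linearization works by cancelling the nonlinear terms of a plant, and so it depends heavily on a model. Data-driven versions replace the model by samples of the output. In \cite{fraile}, an incremental law of this kind asymptotically stabilizes an equilibrium of an unknown plant, provided the sampling time is small. Shenoy, Saradagi, Pasumarthy and Chellaboina \cite{shenoy} take up the case of a limit cycle in the zero-dynamics, motivated by walking robots and oscillator networks. For a constant input gain they obtain a bound on the controllable states, and they conclude that coupling to the oscillating internal states prevents convergence. This raises a basic question. Is the residual error an unavoidable cost of sampling an unknown plant, or can it be removed without sampling ever faster?

The theory of output regulation gives partial answers. With continuous measurements and a model, exact regulators exist for general zero-dynamics attractors \cite{byrnes}, \cite{mpi}. In general, however, no smooth finite-dimensional regulator remains exact under unstructured perturbations of the plant \cite{bam}. An infinite bank of oscillators restores exactness when the period is known exactly \cite{apm}, but the period of a limit cycle changes with the plant. Regulators that identify their internal model leave an error governed by the prediction error \cite{bbm}, \cite{gbm}. The recent exact design \cite{wgb} needs a linear exosystem and a polynomial steady-state input. All these controllers measure continuously. Under sampling, ripple-free regulation is obtained with a hold built from a known generator of the steady-state input \cite{franklin}, \cite{castillo}, \cite{wmk}. Sliding-mode designs need no such generator, but their error bounds vanish only with the sampling time \cite{levant}, \cite{zapf}. Nonparametric learning controllers such as \cite{xieguo}, \cite{calliess} are analyzed for discrete-time plants with measured states, where there is no intersample behavior. To our knowledge, no earlier controller achieves exact regulation from output samples taken at a bounded rate when the nonlinear plant, the period and the waveform are all unknown and unparametrized.

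There are three difficulties. Regular samples can miss an intersample error forever. The missing input is a high derivative of the output, so that recovering it amplifies errors in the data. Finally, the data are corrupted by the error that is to be removed, since this error disturbs the internal states. We treat the first two with one random sample per update, and the third by averaging over similar past situations at all scales at once. The main contributions are as follows.
\begin{enumerate}
\item We construct a data-driven controller for $C^2$ normal forms with known relative degree and an unknown, positive, state-dependent input gain. For every exponentially stable periodic orbit of the zero-dynamics, and without noise, it makes the linearization asymptotically exact almost surely, with a polynomial bound on the expected time spent above each error level. This holds on any given compact part of the model-based region of attraction, once one parameter is large enough and the sampling time small enough. Other exponentially stable sets, including ones that contain chaotic motion, are covered under a predictability assumption (Theorem~\ref{thm1} and Corollary~\ref{cor1}).
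\item We prove four complementary obstructions (Theorem~\ref{thm2}). A zero-order hold cannot give convergence when the steady-state input on the orbit is not constant. Periodic sampling fails on arbitrarily small perturbations of a simple oscillator. A polynomial bound is the best possible type under finite smoothness. Without predictability, a smooth plant can defeat every sampled-data controller, even a model-based one.
\end{enumerate}

\section{Notations}
$|\cdot|$ is the maximum norm and $\|w\|_I$ is the essential supremum of $|w|$ on an interval $I$. We write $a_+=\max\{a,0\}$ and $\sat_r(a)=\max\{-r,\min\{r,a\}\}$. $L_f$ is the Lie derivative and $\mathbb{E}$ the expectation. A dyadic interval of level $\ell$ is a set $[i2^{-\ell},(i+1)2^{-\ell})$ with $i\in\mathbb{Z}$. A dyadic cube of level $\ell$ is a product of such intervals.

The letter $C$ denotes constants that depend only on the plant and on the objects $K$, $\mathcal{D}$, $\psi$ fixed below. The letter $C'$ denotes constants that may also depend on the design parameters $M$ and $T$. Both may change from line to line. Neither depends on the initial state, the noise, the random draws or time.

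\section{Preliminaries and Problem Formulation}
\subsection{Feedback Linearization}
Consider the normal form of relative degree $\rho\geq1$,
\begin{equation}\label{plant}
\begin{aligned}
\dot\eta&=f_0(\eta,\xi),\\
\dot\xi&=A_c\xi+B_c\big(\alpha(x)+\beta(x)u\big),\qquad y=\xi_1,
\end{aligned}
\end{equation}
where $x=(\eta,\xi)\in\mathbb{R}^{n_\eta}\times\mathbb{R}^\rho$ and $(A_c,B_c)$ is a chain of $\rho$ integrators. Fix $K$ such that $A_K=A_c+B_cK$ is Hurwitz. The model-based linearizing law is
\begin{equation*}
U(x)=\big(K\xi-\alpha(x)\big)/\beta(x).
\end{equation*}
In terms of the \emph{linearization error} $d=u-U(x)$, the plant is
\begin{equation}\label{pert}
\dot x=F(x)+B\beta(x)d,
\end{equation}
with $F(x)=\col(f_0(x),A_K\xi)$ and $B=\col(0,B_c)$.

Let $\varphi_t$ be the flow of the zero-dynamics $\dot\eta=f(\eta):=f_0(\eta,0)$ and let $u^*(\eta)=U(\eta,0)$. The input that holds $\xi$ at zero from the internal state $p$ is the \emph{steady-state input}
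\begin{equation*}
\omega_p(t)=u^*(\varphi_t(p)).
\end{equation*}

\subsection{Problem Formulation and Assumptions}
We want $\xi(t)\to0$ and $d(t)\to0$ using only samples of $y$. The functions, sets and constants in the following assumptions are unknown to the controller, and so is $n_\eta$.

\begin{asum}\label{A1}
The functions $f_0,\alpha,\beta$ are $C^2$ and $\beta>0$.
\end{asum}
\begin{asum}\label{A2}
The zero-dynamics has a nonempty compact forward invariant set $\Gamma$ that is locally exponentially stable. That is, for some $c_0,\mu_0>0$, all $p$ near $\Gamma$ and all $t\geq0$,
\begin{equation*}
\dist(\varphi_t(p),\Gamma)\leq c_0e^{-\mu_0t}\dist(p,\Gamma).
\end{equation*}
\end{asum}
\begin{asum}\label{A3}
There are $S,\Lambda>0$ such that, for all $p,q\in\Gamma$,
\begin{equation*}
\|\dot\omega_p-\dot\omega_q\|_{[0,S+1]}\leq\Lambda\|\omega_p-\omega_q\|_{[0,S]}.
\end{equation*}
\end{asum}

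A negative $\beta$ is handled by changing the sign of $u$. Put $|x|_\Gamma=\dist(\eta,\Gamma)+|\xi|$. Let $\Omega$ be the region of attraction of the model-based loop, that is, the set of initial states from which the solution of $\dot x=F(x)$ exists for all $t\geq0$ and has $|x(t)|_\Gamma\to0$. We fix a compact set $\mathcal{D}\subset\Omega$ of initial states.

Assumption A\ref{A3} says that the steady-state input can be predicted from its own past. It does not require $\eta$ to be observable. For periodic orbits it is automatic.

\begin{prop}\label{prop1}
Under A\ref{A1} and A\ref{A2}, each of the following implies A\ref{A3}.
\begin{enumerate}
\item[(a)] $\Gamma$ is a periodic orbit.
\item[(b)] All $\omega_p$, $p\in\Gamma$, solve one equation $\omega^{(n)}=\Phi(\omega,\dots,\omega^{(n-1)})$ with $\Phi$ Lipschitz. This is the immersion condition of \cite{byrnes}.
\end{enumerate}
\end{prop}
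\begin{proof}
Write $\Delta=\omega_p-\omega_q$.

(a) All $\omega_p$ are shifts of one periodic $C^2$ function $\omega$. If $\omega$ is constant, then $\Delta=0$. Otherwise let $\tau$ be its least period and put
\begin{equation}\label{chi}
\chi=\inf_{0<\sigma\leq\tau/2}\ \sigma^{-1}\|\omega(\cdot+\sigma)-\omega\|_{\mathbb{R}}.
\end{equation}
The quotient is continuous and positive, and it tends to $\|\dot\omega\|_{\mathbb{R}}>0$ as $\sigma\to0$. Hence $\chi>0$. The functions $\omega_p$ and $\omega_q$ differ by a shift of size $\sigma\leq\tau/2$. Thus $\|\dot\Delta\|_{\mathbb{R}}\leq\sigma\|\ddot\omega\|_{\mathbb{R}}$ and $\|\Delta\|_{[0,\tau]}\geq\chi\sigma$. Take any $S\geq\tau$ and $\Lambda=\|\ddot\omega\|_{\mathbb{R}}/\chi$.

(b) Let $\Delta_*=\col(\Delta,\dots,\Delta^{(n-1)})$, so that $|\Delta^{(n)}|\leq C|\Delta_*|$. Gronwall's inequality gives $\|\dot\Delta\|_{[0,2]}\leq C\|\Delta_*\|_{[0,1]}$. The interpolation inequality
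\begin{equation*}
\|\Delta_*\|_{[0,1]}\leq\epsilon\|\Delta^{(n)}\|_{[0,1]}+C_\epsilon\|\Delta\|_{[0,1]},
\end{equation*}
with $\epsilon$ small, gives $\|\Delta_*\|_{[0,1]}\leq C\|\Delta\|_{[0,1]}$. Take $S=1$.
\end{proof}

\section{Sampled-Data Description of the Controllable Subsystem}
The design parameters are an integer $M\geq2$ and a time $T\in(0,M^{-3}]$. Both stay fixed during operation. Let $t_k=kT$ and call $I_k=[t_k,t_{k+1})$ the $k$th \emph{frame}. The output is sampled at all multiples of $T/\rho$. It is sampled once more in each frame, at $t_k+Ts_k$, where the controller draws $s_0,s_1,\dots$ independently and uniformly from $(0,1)$. Thus there are $\rho+1$ samples per frame. The use of random sampling against aliasing goes back to \cite{shapiro}. A sample at time $t$ returns $y(t)+w(t)$, where the noise $w$ is any nonrandom function with
\begin{equation}\label{noise}
|w(t)|\leq\nu T^{\rho+1},\qquad0\leq\nu\leq1.
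\end{equation}
The controller does not know $\nu$.

Let $P_k$ be the polynomial of degree at most $\rho$ through the measurements at $t_k+iT/\rho$, $0\leq i\leq\rho$. Let $P_k^0$ be the corresponding polynomial for the noise-free values. Our input will be Lipschitz on each frame, and hence so is $y^{(\rho)}$. By Rolle's theorem, each derivative of $y-P_k^0$ of order at most $\rho$ vanishes somewhere in the closed frame. Integration and rescaling give, for $0\leq i\leq\rho$,
\begin{equation}\label{interp}
\begin{aligned}
\|(y-P_k^0)^{(i)}\|_{I_k}&\leq T^{\rho+1-i}\|y^{(\rho+1)}\|_{I_k},\\
\|(P_k-P_k^0)^{(i)}\|_{I_k}&\leq C\nu T^{\rho+1-i}.
\end{aligned}
\end{equation}
From each frame the controller extracts two numbers:
\begin{align*}
\hat e_k&=P_k^{(\rho)}-K\col\big(P_k,\dots,P_k^{(\rho-1)}\big)(t_{k+1}),\\
\hat R_k&=T^{-\rho-1}(y+w-P_k)(t_k+Ts_k).
\end{align*}
Since $y^{(\rho)}-K\xi=\beta d$, the first satisfies
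\begin{equation}\label{ehat}
|\hat e_k-(\beta d)(t_{k+1}^-)|\leq CT\big(\|y^{(\rho+1)}\|_{I_k}+\nu\big).
\end{equation}
For the second, put $R_k(s)=T^{-\rho-1}(y-P_k^0)(t_k+Ts)$. Then
\begin{equation}\label{Rhat}
|\hat R_k-R_k(s_k)|\leq C\nu,\qquad|R_k(s)|\leq\|y^{(\rho+1)}\|_{I_k}.
\end{equation}

Fix a smooth probability density $\psi$ with compact support in $(0,1)$. For a dyadic interval $J=[i2^{-\ell},(i+1)2^{-\ell})\subset[0,1)$ put $\psi_J(s)=2^\ell\psi(2^\ell s-i)$. Then $|\psi_J^{(\rho+1)}|\leq C2^{\ell(\rho+2)}$, and integration by parts gives
\begin{multline}\label{parts}
\int_0^1\psi_J(s)\,y^{(\rho+1)}(t_k+Ts)\,ds\\
=(-1)^{\rho+1}\int_0^1\psi_J^{(\rho+1)}(s)R_k(s)\,ds.
\end{multline}
The right side is an expectation over $s_k$. So, without noise, one random sample gives an unbiased estimate of a local average of $y^{(\rho+1)}$, at every resolution.

\section{Feedback Linearization Based Controller}
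Starting from $u_0=0$, the input is
\begin{equation}\label{ctrl}
\begin{aligned}
u(t_k+Ts)&=u_k+T\int_0^sv_k(\sigma)\,d\sigma,\qquad0\leq s<1,\\
u_{k+1}&=u(t_{k+1}^-)-\hat e_k/M.
\end{aligned}
\end{equation}
With $v_k=0$ this is essentially the incremental law of \cite{fraile}. The slope profile $v_k:[0,1)\to[-M,M]$ will be supplied by the estimator of Section~\ref{est}. Its ideal value is
\begin{equation*}
G_k(s)=\frac{d}{dt}U(x(t))\Big|_{t=t_k+Ts},
\end{equation*}
because $\dot d=v_k-G_k$ within the frame. We call
\begin{equation*}
E_k=\|v_k-G_k\|_{[0,1)}
\end{equation*}
the \emph{slope error}. This section bounds all other errors by the slope errors. We begin with a standard robustness property of the model-based loop.

\begin{prop}\label{prop2}
Under A\ref{A1} and A\ref{A2} there are $R_*,\kappa,\mu>0$ with the following property. Let $x$ solve \eqref{pert} on an interval starting at $0$, with $x(0)\in\mathcal{D}$. Suppose that $\int_I|d|\leq\kappa$ for every subinterval $I$ of length at most one. Then $|x(t)|\leq R_*$ and
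\begin{equation}\label{iss}
|x(t)|_\Gamma\leq Ce^{-2\mu t}+C\int_0^te^{-2\mu(t-\sigma)}|d(\sigma)|\,d\sigma.
\end{equation}
\end{prop}
\begin{proof}
Choose $\tau>0$ with $c_0e^{-\mu_0\tau}\leq1/2$ and $|e^{A_K\tau}|\leq1/2$. For a starting time $t$ and $0\leq\sigma\leq\tau$ put $\iota(\sigma)=\int_t^{t+\sigma}|d|$. If $|x(t)|_\Gamma$ and $\kappa$ are small, then variation of constants and Gronwall's inequality keep the solution near $\Gamma\times\{0\}$ and give
\begin{align*}
|\xi(t+\sigma)-e^{A_K\sigma}\xi(t)|&\leq C\iota(\sigma),\\
|\eta(t+\sigma)-\varphi_\sigma(\eta(t))|&\leq C\big(|\xi(t)|+\iota(\sigma)\big).
\end{align*}
Let $V=\dist(\eta,\Gamma)+c_1|\xi|$ with $c_1$ large. It follows that, for some $r>0$, the condition $V(t)\leq r$ implies
\begin{equation}\label{Vstep}
\begin{aligned}
V(t+\tau)&\leq\tfrac34V(t)+C\iota(\tau),\\
V(t+\sigma)&\leq CV(t)+C\iota(\sigma).
\end{aligned}
\end{equation}
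For $d=0$ this is exponential stability of $\Gamma\times\{0\}$. Since $\mathcal{D}\subset\Omega$ is compact, all unperturbed solutions from $\mathcal{D}$ satisfy $V\leq r/2$ at a common time $\tau_0$, and they are uniformly bounded until then. For small $\kappa$, continuous dependence shows that the perturbed solutions are uniformly bounded on $[0,\tau_0]$ and have $V(\tau_0)\leq r$. Reduce $\kappa$ so that $C\iota(\tau)\leq r/4$. Then \eqref{Vstep} applies at all times $\tau_0+i\tau$. Iterating it gives both claims, with $e^{-2\mu\tau}=3/4$.
\end{proof}

Let $b>0$ be the minimum of $\beta$ on $\{|x|\leq R_*+1\}$ and let $\lambda=e^{-\mu T}$. Define a fading maximum of the slope errors, and the recent size of the other errors, by
\begin{align}
Q_k&=\max\Big\{\frac{\lambda^k}{MT},\ \max_{j\leq k}\lambda^{k-j}E_j\Big\},\label{Qdef}\\
W_k&=\sup\big\{|x(t)|_\Gamma+|d(t)|:\ (t_k-S)_+\leq t<t_{k+1}\big\}.\nonumber
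\end{align}

\begin{prop}\label{prop3}
Let A\ref{A1}--A\ref{A3} and \eqref{noise} hold, let $M$ be large enough and let $T\leq M^{-3}$. For all measurable profiles with $|v_k|\leq M$, the solution of \eqref{plant}, \eqref{ctrl} from $x(0)\in\mathcal{D}$ exists for all $t\geq0$, and $|x|,|u|,|G_k|\leq C$. Moreover,
\begin{align}
|y^{(\rho+1)}-\beta\dot d|&\leq C(|\xi|+|d|)\quad\text{a.e. in each frame},\label{jerk}\\
W_k&\leq CMT(Q_k+\nu).\label{gain}
\end{align}
\end{prop}
\begin{proof}
\textbf{Boundedness:} Let $d_0=\max_{\mathcal{D}}|U|$. Consider the solution as long as $|x|<R_*+1$ and $|d|<d_0+1$. There $\dot x$ is bounded by \eqref{pert}, so $|G_k|\leq C$. For large $M$ we therefore have $|G_k|\leq M$, $E_k\leq2M$ and $\beta\leq M$. Differentiating $y^{(\rho)}=K\xi+\beta d$ gives \eqref{jerk}.

Put $D_k=|d(t_k)|$ and $X_k=\sup_{I_k}|x|_\Gamma$. On $I_k$ we have $|d|\leq D_k+TE_k$. By \eqref{ehat}, \eqref{ctrl} and \eqref{jerk},
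\begin{multline*}
D_{k+1}\leq\Big(1-\frac bM\Big)(D_k+TE_k)\\
+\frac{CT}{M}(E_k+X_k+D_k+\nu).
\end{multline*}
For large $M$ we have $CT\leq b/2$. With $q=1-b/(2M)$, this gives
\begin{equation}\label{Drec}
D_{k+1}\leq qD_k+CT(E_k+X_k+\nu).
\end{equation}
Hence $|d|\leq q^kd_0+CM^2T\leq q^kd_0+C/M$ on $I_k$. This bound uses only the solution before the current time, so it also holds on an incomplete frame and just after a jump. For large $M$ it gives $|d|\leq d_0+1/2$. On intervals of length at most one it gives
\begin{equation*}
\int|d|\leq 2d_0MT/b+C/M\leq\kappa.
\end{equation*}
Proposition~\ref{prop2} then gives $|x|\leq R_*$. So neither of the two limits is ever reached, and the solution is global and bounded.

\textbf{Gain from the slope error:} Let $Z_k=\max_{j\leq k}\lambda^{k-j}X_j$ and $\Theta_k=Q_k+Z_k+\nu$. For $j\leq k$,
\begin{equation*}
E_j+X_j+\nu\leq\Theta_j\leq\lambda^{j-k}\Theta_k.
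\end{equation*}
Also $\lambda^k\leq MTQ_k$, and $q/\lambda\leq1-b/(4M)$ for large $M$. Summing \eqref{Drec} gives $D_k\leq CMT\Theta_k$. Consequently
\begin{equation*}
\|d\|_{I_j}\leq CMT\lambda^{j-k}\Theta_k,\qquad j\leq k.
\end{equation*}
The kernel in \eqref{iss} decays at the rate $2\mu$, while $\lambda^{j}$ decays at the rate $\mu$. Hence \eqref{iss} gives $X_j\leq C\lambda^j+CMT\lambda^{j-k}\Theta_k$ for $j\leq k$, and so $Z_k\leq CMT\Theta_k$. For large $M$ we have $CMT\leq1/2$, and therefore $\Theta_k\leq2(Q_k+\nu)$. The frames $j$ that enter $W_k$ satisfy $\lambda^{j-k}\leq e^{\mu(S+1)}$. This proves \eqref{gain}.
\end{proof}

\section{Data-Driven Estimator Design}\label{est}
The estimator chooses $v_k$ in three steps.

\textbf{Labels:} After frame $j$, for each dyadic interval $J\subset[0,1)$, define
\begin{equation}\label{label}
Y_{j,J}=\int_0^1\psi_Jv_j\,ds+\frac{(-1)^\rho}{M}\psi_J^{(\rho+1)}(s_j)\hat R_j.
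\end{equation}
By \eqref{parts}, this estimates a local average of $v_j-y^{(\rho+1)}/M$. That is the slope used, corrected in the manner of iterative learning control \cite{arimoto}.

\textbf{Analogues:} Let $N=\lceil1/(MT)\rceil$, so that $1/M\leq NT\leq2/M$. Let $m=M^2+1$, set $u_j=0$ for $j<0$, and form the input history
\begin{equation*}
z_k=\col(u_k,u_{k-N},\dots,u_{k-M^2N})\in\mathbb{R}^m.
\end{equation*}
Let $\mathcal{J}_{k,\ell}$ be the set of $j<k$ such that $z_j$ and $z_k$ lie in the same dyadic cube of level $\ell$. For $s\in[0,1)$, let $\bar Y_{k,\ell}(s)$ be the mean of $Y_{j,J}$ over $j\in\mathcal{J}_{k,\ell}$, where $J$ is the dyadic interval of level $\ell$ that contains $s$. An empty mean is zero. This step is Lorenz's method of analogues \cite{lorenz} in delay coordinates \cite{takens}.

\textbf{Combining the levels:} Let $r_\ell=M2^{-\ell}$ and $L_k=\lfloor\log_2(k+1)\rfloor$. Starting from $v_{k,0}=0$, set
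\begin{equation}\label{clip}
\begin{aligned}
v_{k,\ell}&=v_{k,\ell-1}+\sat_{r_\ell}\big(\bar Y_{k,\ell}-v_{k,\ell-1}\big),\quad1\leq\ell\leq L_k,\\
v_k&=v_{k,L_k}.
\end{aligned}
\end{equation}
Then $|v_k|\leq M$. The profile $v_k$ is a step function, so the input is piecewise linear. Sums of geometrically shrinking corrections are familiar from chaining in online regression \cite{chaining}.

Let $\mathcal{F}_j$ be the $\sigma$-field generated by $s_0,\dots,s_{j-1}$. The vector $z_j$, the profile $v_j$ and the whole trajectory on frame $j$ are $\mathcal{F}_j$-measurable. Put
\begin{equation*}
\theta=b/(8M).
\end{equation*}
The next proposition is the key estimate. Apart from a term of mean zero, a label reproduces the earlier errors with a total weight strictly less than one.

\begin{prop}\label{prop4}
Let the hypotheses of Proposition~\ref{prop3} hold, with $M$ large enough and $v_k$ given by \eqref{clip}. For each $J$ of level $\ell\geq1$ there are $\mathcal{F}_{j+1}$-measurable variables $\zeta_{j,J}$ with
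\begin{equation}\label{mds}
\mathbb{E}[\zeta_{j,J}\mid\mathcal{F}_j]=0,\qquad|\zeta_{j,J}|\leq C2^{\ell(\rho+2)},
\end{equation}
such that, for all $k$, all $j\in\mathcal{J}_{k,\ell}$ and all $s\in J$,
\begin{multline}\label{key}
|Y_{j,J}-\zeta_{j,J}-G_k(s)|\\
\leq(1-7\theta)Q_j+\theta Q_k+\tfrac12r_\ell+C2^{\ell(\rho+2)}\nu.
\end{multline}
\end{prop}
\begin{proof}
\textbf{Similar histories have similar ideal slopes:} We first show that, for all $j,k$ and all $s,s'\in[0,1)$,
\begin{multline}\label{pred}
|G_k(s)-G_j(s')|\leq C\big(|z_k-z_j|+|s-s'|\big)\\
+CMT(Q_j+Q_k+\nu).
\end{multline}
If $t_j<S$, then $MTQ_j\geq e^{-\mu S}$, and \eqref{pred} follows from $|G_j|,|G_k|\leq C$. The same holds if $t_k<S$.

Let $t_j,t_k\geq S$. Let $p_k$ be a point of $\Gamma$ nearest to $\eta(t_k-S)$. By Gronwall's inequality,
\begin{equation*}
|x(t_k-S+t)-(\varphi_t(p_k),0)|\leq CW_k,\qquad0\leq t<S+T.
\end{equation*}
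We have $u=U(x)+d$ and $\frac{d}{dt}U(x)=L_FU(x)+O(|d|)$. The functions $U$ and $L_FU$ are $C^1$, and $L_FU(\eta,0)=L_fu^*(\eta)$. Hence
\begin{align}
|u(t_k-S+t)-\omega_{p_k}(t)|&\leq CW_k,\quad0\leq t\leq S,\label{sh1}\\
|G_k(s)-\dot\omega_{p_k}(S+Ts)|&\leq CW_k.\label{sh2}
\end{align}
The same holds for $j$. Put $\Delta=\omega_{p_k}-\omega_{p_j}$ and take $M\geq\max\{S,4\Lambda\}$. Every point of $[0,S]$ is within $2/M$ of a point $S-iNT\in[0,S]$ with $0\leq i\leq M^2$. At these points \eqref{sh1} compares $\Delta$ with a coordinate of $z_k-z_j$. Bounding $\dot\Delta$ by A\ref{A3}, we get
\begin{equation*}
\|\Delta\|_{[0,S]}\leq|z_k-z_j|+C(W_j+W_k)+\frac{2\Lambda}{M}\|\Delta\|_{[0,S]}.
\end{equation*}
We absorb the last term and apply A\ref{A3} again to obtain
\begin{equation*}
\|\dot\Delta\|_{[0,S+1]}\leq C\big(|z_k-z_j|+W_j+W_k\big).
\end{equation*}
The functions $\dot\omega_p$, $p\in\Gamma$, are uniformly Lipschitz. So \eqref{sh2} and \eqref{gain} give \eqref{pred}.

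\textbf{Bias of a label:} Define
\begin{equation*}
\zeta_{j,J}=\frac{(-1)^\rho}{M}\Big(\psi_J^{(\rho+1)}(s_j)R_j(s_j)-\int_0^1\psi_J^{(\rho+1)}R_j\,ds\Big).
\end{equation*}
The function $R_j$ is $\mathcal{F}_j$-measurable, and $s_j$ is uniform and independent of $\mathcal{F}_j$. Also $|R_j|\leq CM$ by \eqref{Rhat} and \eqref{jerk}. This proves \eqref{mds}.

By \eqref{Rhat} and \eqref{parts}, the number $Y_{j,J}-\zeta_{j,J}$ is within $C2^{\ell(\rho+2)}\nu$ of the $\psi_J$-average of $v_j-y^{(\rho+1)}/M$ on frame $j$. By \eqref{jerk}, on that frame,
\begin{equation*}
\Big|v_j-\frac{y^{(\rho+1)}}{M}-G_j-\Big(1-\frac{\beta}{M}\Big)(v_j-G_j)\Big|\leq CW_j.
\end{equation*}
Here $0\leq1-\beta/M\leq1-8\theta$ and $|v_j-G_j|\leq Q_j$. For $j\in\mathcal{J}_{k,\ell}$ and $s,s'\in J$, both $|z_k-z_j|$ and $|s-s'|$ are at most $2^{-\ell}$. Since $\psi_J$ is a probability density on $J$, \eqref{pred} and \eqref{gain} bound the left side of \eqref{key} by
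\begin{equation*}
(1-8\theta)Q_j+CMT(Q_j+Q_k)+C2^{-\ell}+C2^{\ell(\rho+2)}\nu.
\end{equation*}
For large $M$ we have $C\leq M/2$ and $CMT\leq CM^{-2}\leq\theta$. This proves \eqref{key}.
\end{proof}

The fine levels always have too few data to be reliable. The saturations in \eqref{clip} limit their effect without amplifying the error of the reliable levels.

\begin{prop}\label{prop5}
Fix $k$ and $s$. Let $|g|\leq M$, $h\geq0$ and $1\leq L\leq L_k$. If $|\bar Y_{k,\ell}(s)-g|\leq h+r_\ell$ for $1\leq\ell\leq L$, then $|v_k(s)-g|\leq h+2r_L$.
\end{prop}
\begin{proof}
We show by induction that $|v_{k,\ell}(s)-g|\leq h+r_\ell$ for $\ell\leq L$. This holds for $\ell=0$ because $r_0=M$. Suppose it holds for $\ell-1$. Since $r_{\ell-1}=2r_\ell$, the point $v_{k,\ell-1}(s)$ is within $r_\ell$ of the interval $[g-h-r_\ell,\,g+h+r_\ell]$. This interval contains $\bar Y_{k,\ell}(s)$. The update either reaches $\bar Y_{k,\ell}(s)$ or moves toward it by $r_\ell$, so it ends in the interval. The levels above $L$ add at most $\sum_{\ell>L}r_\ell=r_L$.
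\end{proof}

\section{Main Results}
For $\varepsilon>0$, let $\mathcal{N}(\varepsilon)$ be the number of frames, over the whole infinite run, in which
\begin{equation*}
\dist(\eta(t),\Gamma)+|\xi(t)|+|u(t)-U(x(t))|
\end{equation*}
exceeds $\varepsilon$ at some time.

\begin{theorem}\label{thm1}
Let the plant \eqref{plant} satisfy A\ref{A1}--A\ref{A3} and let $\mathcal{D}\subset\Omega$ be compact. There is $M^*$ such that, for every integer $M\geq M^*$ and every $T\in(0,M^{-3}]$, there are $C',a>0$ with the following property. For every $x(0)\in\mathcal{D}$ and every noise satisfying \eqref{noise}, the controller \eqref{ctrl}, \eqref{label}, \eqref{clip} gives a global solution with $|x|,|u|\leq C$, and
\begin{equation}\label{count}
\mathbb{E}\,\mathcal{N}(\varepsilon)\leq C'\varepsilon^{-a}\quad\text{for all }\varepsilon>C'\nu^{1/(\rho+3)}.
\end{equation}
Consequently, almost surely,
\begin{equation}\label{limsup}
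\limsup_{t\to\infty}\big(|x(t)|_\Gamma+|u(t)-U(x(t))|\big)\leq C'\nu^{1/(\rho+3)}.
\end{equation}
In particular, without noise, $\xi(t)\to0$, $\dist(\eta(t),\Gamma)\to0$ and $u(t)-U(x(t))\to0$ almost surely.
\end{theorem}
\begin{proof}
Choose $M^*$ so that Propositions~\ref{prop3} and \ref{prop4} apply, $|G_k|\leq M$, and \eqref{gain} gives $W_k\leq Q_k+\nu$. Put
\begin{equation*}
\Psi(\varepsilon)=\sum_{k\geq0}(Q_k-\varepsilon)_+,\qquad\varepsilon_0=\frac1{MT}.
\end{equation*}
Since $E_k\leq2M\leq\varepsilon_0$, we have $\Psi(\varepsilon_0)=0$. We shall bound $\Psi$ at the level $(1-3\theta)\varepsilon$ in terms of $\Psi(\varepsilon)$.

Fix $\varepsilon\in(0,\varepsilon_0]$ and let $L\geq1$ be the least integer with $2r_L\leq\theta\varepsilon$. Then $2^L\leq C'/\varepsilon$. For $\ell\leq L$, the last term of \eqref{key} is at most $\theta\varepsilon$ provided that
\begin{equation}\label{floor}
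\varepsilon\geq C'\nu^{1/(\rho+3)},
\end{equation}
which we assume.

\textbf{Regular frames have a smaller error:} Call frame $k$ \emph{regular} if the following hold.
\begin{enumerate}
\item[(i)] $L_k\geq L$ and $\mathcal{J}_{k,L}\neq\emptyset$. Then $\mathcal{J}_{k,\ell}\neq\emptyset$ for all $\ell\leq L$.
\item[(ii)] $Q_k\leq2\varepsilon$.
\item[(iii)] For $1\leq\ell\leq L$, the mean of $(Q_j-\varepsilon)_+$ over $\mathcal{J}_{k,\ell}$ is at most $r_\ell/4$.
\item[(iv)] For $1\leq\ell\leq L$ and each $J$ of level $\ell$, the mean of $\zeta_{j,J}$ over $\mathcal{J}_{k,\ell}$ has absolute value at most $r_\ell/4$.
\end{enumerate}
For a regular frame, average \eqref{key} over $\mathcal{J}_{k,\ell}$ and use $Q_j\leq\varepsilon+(Q_j-\varepsilon)_+$. For all $s$ and $1\leq\ell\leq L$ we obtain
\begin{align*}
|\bar Y_{k,\ell}(s)-G_k(s)|&\leq(1-7\theta)\varepsilon+2\theta\varepsilon+\theta\varepsilon+r_\ell\\
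&=(1-4\theta)\varepsilon+r_\ell.
\end{align*}
Proposition~\ref{prop5} now gives
\begin{equation}\label{contract}
E_k\leq(1-4\theta)\varepsilon+2r_L\leq(1-3\theta)\varepsilon.
\end{equation}

\textbf{Counting the irregular frames:} Since $|u|\leq C$, the vectors $z_k$ lie in a nonrandom family of at most $C'2^{\ell m}$ cubes of level $\ell$. Condition (i) fails only for $k<2^L$ and at the first visit to a cube of level $L$. This accounts for at most $C'2^{Lm}$ frames. Condition (ii) fails for at most $\Psi(\varepsilon)/\varepsilon$ frames.

For (iii), fix a cube of level $\ell$, and let $\Psi_*$ be the part of the sum $\Psi(\varepsilon)$ contributed by the visits to this cube. The mean over the first $n\geq1$ visits can exceed $r_\ell/4$ only if $n<4\Psi_*/r_\ell$. Summing over cubes and levels, (iii) fails for at most
\begin{equation*}
\sum_{\ell=1}^L\frac{4\Psi(\varepsilon)}{r_\ell}\leq\frac{8\Psi(\varepsilon)}{r_L}\leq\frac{C'\Psi(\varepsilon)}{\varepsilon}
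\end{equation*}
frames.

For (iv), fix a cube and an interval $J$, both of level $\ell$. Let $j_1<j_2<\dots$ be the visits to the cube. They are stopping times, because $z_j$ is $\mathcal{F}_j$-measurable. By \eqref{mds}, the variables $\zeta_{j_i,J}$, taken as zero when there is no $i$th visit, are martingale differences bounded by $\sigma_\ell=C2^{\ell(\rho+2)}$. Azuma's inequality \cite{azuma} gives
\begin{equation*}
\Pr\Big(\Big|\sum_{i=1}^n\zeta_{j_i,J}\Big|>\frac{nr_\ell}{4}\Big)\leq2\exp\Big(-\frac{nr_\ell^2}{32\sigma_\ell^2}\Big).
\end{equation*}
Visit $n+1$ can violate (iv) for this $J$ only on this event. The sum of the probabilities over $n\geq1$ is at most $64\sigma_\ell^2/r_\ell^2\leq C'2^{\ell(2\rho+6)}$. We sum over the cubes, the $2^\ell$ intervals and the levels. The expected number of violations is at most $C'2^{Lm'}$, where $m'=m+2\rho+7$.

Thus the number $N_\varepsilon$ of irregular frames satisfies
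\begin{equation}\label{irreg}
\mathbb{E}N_\varepsilon\leq C'\varepsilon^{-1}\mathbb{E}\Psi(\varepsilon)+C'\varepsilon^{-m'}.
\end{equation}

\textbf{Induction on the error level:} Let $\varepsilon'=(1-3\theta)\varepsilon$. By \eqref{contract}, $(E_k-\varepsilon')_+$ vanishes on regular frames. On the other frames it is at most $\varepsilon+(Q_k-\varepsilon)_+$. By \eqref{Qdef},
\begin{equation*}
(Q_k-\varepsilon')_+\leq\varepsilon_0\lambda^k+\sum_{j\leq k}\lambda^{k-j}(E_j-\varepsilon')_+.
\end{equation*}
Summation over $k$ gives
\begin{equation*}
\Psi(\varepsilon')\leq\frac{\varepsilon_0+\varepsilon N_\varepsilon+\Psi(\varepsilon)}{1-\lambda}.
\end{equation*}
With \eqref{irreg}, this yields
\begin{equation}\label{rec}
\mathbb{E}\Psi\big((1-3\theta)\varepsilon\big)\leq C'\,\mathbb{E}\Psi(\varepsilon)+C'\varepsilon^{-m'},
\end{equation}
where $C'$ does not depend on $\varepsilon$. Let $\varepsilon_i=(1-3\theta)^i\varepsilon_0$. Starting from $\Psi(\varepsilon_0)=0$, induction gives $\mathbb{E}\Psi(\varepsilon_{i+1})\leq(C')^{i+1}$ as long as $\varepsilon_i$ satisfies \eqref{floor}. Since $\Psi$ is nonincreasing, there is $a_0>0$ such that $\mathbb{E}\Psi(\varepsilon)\leq C'\varepsilon^{-a_0}$ for all $\varepsilon>0$ satisfying \eqref{floor}.

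Finally, let $\varepsilon\geq3\nu$. If $W_k>\varepsilon$, then $Q_k>2\varepsilon/3$. Hence $\mathcal{N}(\varepsilon)\leq3\Psi(\varepsilon/3)/\varepsilon$. After enlarging $C'$, this proves \eqref{count} with $a=a_0+1$. In particular, $\mathcal{N}(\varepsilon)$ is almost surely finite for every rational $\varepsilon$ in the range of \eqref{count}, which gives \eqref{limsup}.
\end{proof}

\begin{cor}\label{cor1}
Let A\ref{A1} hold and let $\Gamma$ be an exponentially stable periodic orbit of the zero-dynamics. Then the conclusions of Theorem~\ref{thm1} hold. Suppose in addition that the steady-state input has the same least period as the orbit. Then the same $M^*$, $C'$ and $a$ serve for all plants sufficiently close to the given one in the $C^2$ norm on a large ball, each with its own perturbed orbit.
\end{cor}
\begin{proof}
The first claim follows from Proposition~\ref{prop1}(a). For the second, the Poincar\'e map of the orbit is a local contraction in a suitable norm. Nearby plants therefore have a nearby periodic orbit, with a nearby period and with uniform constants in A\ref{A2}. The proof of Proposition~\ref{prop2} is then uniform as well, by continuous dependence on $[0,\tau_0]$. Rescale time so that each orbit has period one. The steady-state inputs are then close in $C^2$. The number $\chi$ in \eqref{chi}, computed with $\tau=1$, is continuous in the $C^1$ norm and positive for the given plant. So $S$ and $\Lambda$ can be chosen uniformly. All other constants depend only on these, on $b$ and on $C^2$ bounds on a fixed ball.
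\end{proof}

We now turn to the obstructions. By a \emph{sampled-data controller} we mean any causal rule that takes a bounded number of noise-free output samples per frame, and fixes a bounded measurable input on $I_k$ from the samples taken up to time $t_k$. It may be randomized and may have unlimited memory.

Two of the statements concern the plants $\Sigma(\varpi,H)$ given by
\begin{align*}
\dot\eta&=f(\eta)=(1-\eta_1^2-\eta_2^2)\eta+\varpi\col(-\eta_2,\eta_1),\\
y^{(\rho)}&=u-\eta_1+L_f^\rho H(\eta),
\end{align*}
with $\varpi>0$, $H$ smooth, $\eta(0)=\col(1,0)$ and $\xi_i(0)=L_f^{i-1}H(\eta(0))$. Fix an integer $r\geq2$ and any $\vartheta>0$, and call $H$ \emph{small} if its $C^{r+\rho}$ norm is at most $\vartheta$. By Corollary~\ref{cor1}, one choice of $M$ and $T$ regulates all these plants when $|\varpi-1|$ and $\vartheta$ are small enough.

\begin{theorem}\label{thm2}
Let $T>0$ be arbitrary.
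\begin{enumerate}
\item[(a)] Let A\ref{A1} hold and let $\Gamma$ be a periodic orbit of the zero-dynamics on which $u^*$ is not constant. No input that is constant on each frame gives $|x(t)|_\Gamma\to0$.
\item[(b)] Let $\varpi T/(2\pi)$ be rational. If a sampled-data controller samples only at a fixed finite set of positions within the frames, then for some small $H$ it fails to give $y(t)\to0$ almost surely on $\Sigma(\varpi,H)$.
\item[(c)] For every sampled-data controller there is $c>0$ such that, for every sufficiently small $\varepsilon$, some plant $\Sigma(1,H)$ with small $H$ has $\mathbb{E}\,\mathcal{N}(\varepsilon)\geq c\,\varepsilon^{-1/(r+\rho)}$.
\item[(d)] There is a smooth plant satisfying A\ref{A1} and A\ref{A2} such that, for every sampled-data controller, some initial state in $\Gamma\times\{0\}$ gives $y(t)\not\to0$ almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
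(a) Suppose that $|x(t)|_\Gamma\to0$. The limit set of $\eta$ is a nonempty subset of $\Gamma$ invariant under $\varphi_t$, so it equals $\Gamma$. Choose $p\in\Gamma$ with $\dot\omega_p(0)\neq0$ and times $\tau_i\to\infty$ with $\eta(\tau_i)\to p$. Along a subsequence, $u$ is constant on $\tau_i+I$ for one fixed $I\in\{(0,T/2),(-T/2,0)\}$. These constants are bounded, because $x$ is bounded and $\beta$ is bounded away from zero along the solution. We may assume that they converge to $\bar u$. By Gronwall's inequality, $x(\tau_i+t)\to(\varphi_t(p),0)$ uniformly on $I$. Integrating $\dot\xi_\rho=\alpha+\beta u$ over subintervals and passing to the limit gives $\omega_p=\bar u$ on $I$. This contradicts $\dot\omega_p(0)\neq0$.

(b) Under the same input, the outputs of $\Sigma(\varpi,H)$ and $\Sigma(\varpi,0)$ differ by exactly $H(\eta(t))$. At the sampling times, $\eta$ takes finitely many values on the unit circle. Choose a small $H$ that vanishes at these points but not on the whole circle. With the same random draws, the controller gives both plants the same input. Their outputs cannot both tend to zero.

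(c) Let the controller take at most $n_0$ samples per frame. For large $n$, divide the circle into $2n_0n$ equal arcs. In the first $n$ frames of the run on $\Sigma(1,0)$, some arc is sampled with probability at most $1/2$. Take a small $H$ that vanishes on the rest of the circle and has a peak of height $h=c_2n^{-(r+\rho)}$ on this arc. Use the same random draws for both plants. With probability at least $1/2$, the two inputs agree for $n$ frames. In that case, at each passage of $\eta$ through the peak, one of the two outputs has absolute value at least $h/2$. These passages occupy at least $c_3n$ frames. Here $c_2,c_3>0$ do not depend on $n$. So one of the two plants has $\mathbb{E}\,\mathcal{N}(h/3)\geq c_3n/4$. Choose the largest $n$ with $h/3\geq\varepsilon$.

(d) Let $g$ be a horseshoe diffeomorphism of the two-sphere \cite{smale}. Let $\chi_0$ be a smooth function equal to $0$ on one of its two strips and to $1$ on the other. Every binary sequence $(\sigma_i)_{i\geq0}$ has the form $\sigma_i=\chi_0(g^i(p))$ for some $p$. Embed the unit-time suspension flow of $g$ in a Euclidean space, and extend it to a smooth vector field $f$ equal to $-\eta$ outside a ball. A larger ball $\Gamma$ satisfies A\ref{A2}. Let $\psi_0$ be smooth, positive on $(0,1)$ and zero elsewhere. Let $\alpha$ be a smooth extension of the function $(p,s)\mapsto\chi_0(p)\psi_0(s)$ on the suspension. Consider the plant $\dot\eta=f(\eta)$, $y^{(\rho)}=\alpha(\eta)+u$, with $\xi(0)=0$. For a suitable $\eta(0)$ we have $\alpha(\eta(t))=\sigma_i\psi_0(t-i)$ on $[i,i+1]$.

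Draw the $\sigma_i$ as independent fair bits. Infinitely many integers $i$ lie in the first half of a frame, by periodicity if $T$ is rational and by equidistribution otherwise. Put $h=\min\{T/2,1\}$. For such $i$, the state $\xi(i)$ and the input on $[i,i+h)$ are determined by $\sigma_0,\dots,\sigma_{i-1}$ and the controller's draws. The two values of $\sigma_i$ give values of $y(i+h)$ that differ by a fixed $c>0$. So $|y(i+h)|\geq c/2$ with conditional probability at least $1/2$. By the conditional Borel--Cantelli lemma, this happens infinitely often almost surely. By Fubini's theorem, the same is true for some fixed sequence $(\sigma_i)$.
\end{proof}

\begin{rem}
Part (a) is a form of the classical ripple obstruction \cite{franklin}, \cite{castillo}. It confirms the conclusion of \cite{shenoy} for every controller with a zero-order hold. Theorem~\ref{thm1} shows that this conclusion does not extend to sampled-data control in general. Part (d) contrasts with continuous-time regulation, where the model-based construction of \cite{mpi} needs no condition like A\ref{A3}.
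\end{rem}

\section{Discussion}
\textbf{Effect of Sampling Time and Noise:} The threshold $M^*$ depends on the plant and on $\mathcal{D}$, as do the admissible sampling times in \cite{fraile}, \cite{shenoy}. It does not depend on the accuracy required. The noise bound \eqref{limsup} holds without retuning, because the fine levels, which amplify noise most, have the least authority in \eqref{clip}. The admissible noise in \eqref{noise} is small, of order $T^{\rho+1}$. No probing input and no persistency of excitation are needed.

\textbf{General Minimum-Phase Systems:} Suppose that the plant is smooth and that $f$ points strictly inward on the boundary of a Euclidean ball $\Gamma$. Then A\ref{A2} holds, whatever the motion inside the ball. If the map $(u^*,L_fu^*,\dots,L_f^{2n_\eta}u^*)$ embeds $\Gamma$, then the next Lie derivative is a Lipschitz function of it, and Proposition~\ref{prop1}(b) applies. By \cite{takens}, this map is an embedding for generic pairs $(f,u^*)$. Theorem~\ref{thm1} therefore covers generic zero-dynamics of this dissipative kind, including chaotic ones. We do not claim that A\ref{A3} is necessary.

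\textbf{Robustness and Memory:} Corollary~\ref{cor1} gives exact regulation under small unstructured perturbations, including those that change the period. This is consistent with \cite{bam}, since the estimator stores all past frames and is not finite-dimensional. Its memory and its work per frame grow polynomially with $k$.

\textbf{Speed of Convergence:} The bound \eqref{count} limits how often the error exceeds $\varepsilon$. It does not say when this last happens. The exponent $a$ given by the proof is large and depends on $M$ and $T$. It is far from the lower bound in Theorem~\ref{thm2}(c), and the optimal exponent remains open.

\section{Example}
The benchmark of \cite{shenoy}, with both the coupling and the perturbed input gain, is
\begin{align*}
\dot\eta_1&=\eta_2,\qquad\dot\eta_2=-\eta_1+0.5(1-\eta_1^2)\eta_2+\xi_1,\\
\dot\xi_1&=\xi_2,\\
\dot\xi_2&=-\sin\xi_1+2\xi_2+\eta_1^2+(2+0.3\sin\xi_1)u,
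\end{align*}
with $y=\xi_1$ and $K=[-20\ \ {-10}]$. We treat it analytically. Here $\beta\geq1.7$, and the zero-dynamics is a Van der Pol oscillator, whose limit cycle $\Gamma$ is exponentially stable. The function $u^*=-\eta_1^2/2$ is not constant on $\Gamma$. By Theorem~\ref{thm2}(a), no zero-order hold with a fixed period brings the state to $\Gamma\times\{0\}$.

By Corollary~\ref{cor1}, for any compact $\mathcal{D}\subset\Omega$, large $M$ and $T\leq M^{-3}$, our controller does so almost surely from three noise-free samples per frame. The states $\eta$ and $-\eta$ produce the same steady-state input, so $\eta$ cannot be reconstructed from it. This causes no difficulty, because A\ref{A3} asks only that the input predict itself.

\section{CONCLUSIONS}
For an unknown $C^2$ normal form with known relative degree, an input gain of known sign and an exponentially stable periodic orbit in its zero-dynamics, sampling need not leave a residual error. At a sufficiently small fixed sampling time, and without noise, a shaped input and one random sample per frame recover the model-based linearizing law asymptotically and almost surely, from any given compact part of its region of attraction. The same holds for other exponentially stable sets on which the steady-state input is predictable. A zero-order hold or a periodic sampling pattern rules this out in general. Open questions include the optimal exponent in \eqref{count}, whether a deterministic aperiodic schedule can replace the random sample, and the extension to the hybrid zero-dynamics of walking robots.

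\end{document}
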